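# Generic Finite Convergence of Sum of Squares Ellipsoid Bounds under a Degree Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Demmel enclose the projected solution set of a polynomial system in ellipsoids computed by sum of squares (SOS) relaxations. For archimedean systems they show that the traces converge to the minimum. We prove that for generic coefficients the minimum value is reached at a finite level, provided that the system is archimedean, the projected set lies in no hyperplane, and linear and quadratic constraints do not both occur. The degree condition cannot be omitted: on an open set of systems with one quadratic and two linear inequalities, no level is exact. It is not needed if fixed regular constraints are imposed on the parameters alone and every other constraint is perturbed by a generic quartic.

**Key words:** Contact point, Ellipsoid, Finite convergence, Generic polynomial system, Sum of squares (SOS)

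## 1. Introduction

We ask when semidefinite programming finds the smallest ellipsoid around the real solutions of a system

$$h_1(y)=\dots=h_s(y)=0,\qquad h_{s+1}(y)\ge 0,\ \dots,\ h_k(y)\ge 0. \tag{1.1}$$

The $h_j$ are polynomials in $y=(x,\mu)\in\mathbb R^n\times\mathbb R^r$, where $x$ is the quantity to be bounded and $\mu$ is a vector of parameters. Write $K(h)$ for the solution set and $S(h)$ for its projection to $\mathbb R^n$. Let $p^*$ be the infimum of the traces of the shape matrices of ellipsoids containing $S(h)$.

Extending work of Calafiore and El Ghaoui [4], Nie and Demmel [14] introduced SOS relaxations with values $p_N^*\ge p^*$, where $N$ bounds the degrees of the multipliers. Their main result [14, Theorem 5.1] says that $p_N^*\to p^*$ if the system is archimedean. For archimedean systems with $S(h)$ in no hyperplane, we prove the following.

* If the degrees are prescribed and $1$ and $2$ do not both occur among them, then for generic coefficients $p_N^*=p^*$ for all large $N$ (Theorem 5.1). This includes generic systems of quadrics.
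* The same conclusion holds if some constraints involve only $\mu$, have independent active gradients and are kept fixed, while each remaining constraint is perturbed by a generic quartic (Theorem 5.2).
* For the degrees $(2,1,1)$, with $n=3$ and $r=0$, there is a nonempty open set of systems on which $p_N^*>p^*$ for every $N$ (Theorem 6.1).

The best general results available for these relaxations are rates. The sharp degree bounds of Zhao and Gan [18], also announced by Blomenhofer et al. [2], give $p_N^*-p^*=O(N^{-2}\log^4N)$. A further result announced in [2] gives $O(N^{-4})$ when the active gradients are independent. Tang, Lasserre and Yang [16] treat the volume criterion and give an a posteriori test of convergence for convex sets.

The closest results on finite convergence are those of Nie [13], based on Marshall [12], and of Huang, Nie and Yuan [10]. Nie proves finite convergence for minimizing a polynomial when the objective and the constraints are generic. The paper [10] treats conic problems over nonnegative polynomials. It assumes optimality conditions at the zeros of the unknown optimal polynomial, and conjectures that they hold when the data of the problem are generic.

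In our problem the objective is fixed. The polynomial to be certified is the equation of the optimal ellipsoid. It depends on the constraints and touches $K(h)$ at several points, sometimes infinitely many, so it is never a generic objective. Our task is to determine how it touches $K(h)$.

We denote by $\mathbb R[y]_d$ the polynomials of degree at most $d$, and put $\mathcal V=\mathbb R[x]_2\subset\mathbb R[y]_2$. The derivative in the direction $v$ is $\partial_v$. A property is *generic* if it holds outside a proper algebraic subset. A semialgebraic set with empty interior lies in such a subset. We use quantifier elimination and the dimension theory of semialgebraic sets [3] without further comment.

Section 2 characterizes the minimum ellipsoid, and Section 3 relates exactness to its contact points. Section 4 studies how these points move with the system. Finite convergence is proved in Section 5, and Section 6 gives the open set where it fails.

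## 2. The Minimum Ellipsoid and its Relaxations

For $P\succ0$ and $z\in\mathbb R^n$ let

$$q_{P,z}(x)=1-(x-z)^TP^{-1}(x-z).$$

Let $\mathcal Q_N$ consist of the polynomials $\sigma_0+\sum_j\sigma_jh_j$, where $\deg\sigma_j\le N$ for $j\ge1$ and $\sigma_0,\sigma_{s+1},\dots,\sigma_k$ are SOS. The problem and the relaxations of [14] have the values

$$p^*=\inf\{\operatorname{tr}P:\ q_{P,z}\ge0\text{ on }S(h)\},\qquad p_N^*=\inf\{\operatorname{tr}P:\ q_{P,z}\in\mathcal Q_N\}.$$

The system is *archimedean* if $R^2-|y|^2\in\mathcal Q_N$ for some $R$ and $N$. This is equivalent to Assumption 4.3 of [14].

Define a linear functional on $\mathcal V$ by

$$M_{P,z}(f)=(\operatorname{tr}P)\,f(z)+\tfrac12\operatorname{tr}(P^2\,\nabla_x^2f).$$

It satisfies $M_{P,z}(q_{P,z})=0$. Let $\mathcal M(h)\subset\mathcal V^*$ be the convex cone generated by the evaluations at points of $S(h)$. This cone is closed when $S(h)$ is compact. The next lemma is the trace version of John's conditions [11].

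**LEMMA 2.1.** *Let $S(h)$ be compact and contained in no hyperplane. Then $p^*$ is attained by a unique ellipsoid. An enclosing ellipsoid $(P,z)$ is optimal if and only if $M_{P,z}\in\mathcal M(h)$. In that case every enclosing ellipsoid $(P_1,z_1)$ satisfies*

$$\operatorname{tr}P_1-\operatorname{tr}P\ \ge\ \operatorname{tr}\big((P_1-P)P_1^{-1}(P_1-P)\big)+(\operatorname{tr}P)(z_1-z)^TP_1^{-1}(z_1-z). \tag{2.1}$$

*Proof.* All enclosing ellipsoids contain a fixed ball. Hence those with trace at most a given number form a compact set, and a minimizer exists.

If $M_{P,z}\in\mathcal M(h)$, then $M_{P,z}(q_{P_1,z_1})\ge0$. Expanding this inequality gives (2.1), and hence optimality and uniqueness.

If $M_{P,z}\notin\mathcal M(h)$, separation gives $f\in\mathcal V$ with $f\ge0$ on $S(h)$ and $M_{P,z}(f)<0$. For small $\epsilon>0$, the inequality $q_{P,z}+\epsilon f\ge0$ defines an enclosing ellipsoid with shape matrix

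$$\big(1+\epsilon f(z)+O(\epsilon^2)\big)\big(P^{-1}-\tfrac\epsilon2\nabla_x^2f\big)^{-1}.$$

Its trace is $\operatorname{tr}P+\epsilon M_{P,z}(f)+O(\epsilon^2)$, so $(P,z)$ is not optimal. □

We also need a monotonicity formula. Let $(P,z)$ vary, and denote the derivatives of $q_{P,z}$ and $M_{P,z}$ by $\dot q$ and $\dot M$. Then

$$\dot q=2\dot z^TP^{-1}(x-z)+(x-z)^TP^{-1}\dot PP^{-1}(x-z),$$

and substitution gives

$$\dot M(\dot q)=2(\operatorname{tr}P)\,\dot z^TP^{-1}\dot z+2\operatorname{tr}(\dot PP^{-1}\dot P)>0\qquad\text{unless }\dot q=0. \tag{2.2}$$

## 3. Contact Points

For $y\in K(h)$ let $J(y)=\{j:h_j(y)=0\}$. We call $h$ *regular* if the gradients $\nabla h_j(y)$, $j\in J(y)$, are linearly independent for every $y\in K(h)$.

A *pair* $(h,q)$ consists of a regular system and a positive multiple $q$ of some $q_{P,z}$, with $q\ge0$ on $K(h)$. The *optimal pair* has $q=q_{P,z}$ for the minimum ellipsoid. The zeros of $q$ on $K(h)$ are the *contact points*, and $Z$ denotes the set of them.

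A contact point $y$ minimizes $q$ on $K(h)$. It therefore has a unique multiplier $\lambda=\lambda(y)\in\mathbb R^k$, supported on $J=J(y)$, with

$$\nabla q(y)=\sum_j\lambda_j\nabla h_j(y),\qquad\lambda_j\ge0\quad(j>s).$$

Since $\nabla_xq(y)\ne0$, we have $\lambda\ne0$. Put

$$H=\nabla^2(q-\lambda^Th)(y),\qquad J_+=\{j\in J:\ j\le s\text{ or }\lambda_j>0\}.$$

Let $T\subset T_+$ be the orthogonal complements of the gradients indexed by $J$ and by $J_+$, respectively. The second order necessary condition says that

$$v^THv\ge0\quad\text{for all }v\in T_+\text{ with }\partial_vh_j(y)\ge0\ \ (j\in J\setminus J_+). \tag{3.1}$$

In particular, $H$ is positive semidefinite on $T$.

The space of *degenerate directions* at $y$ is

$$\mathcal D(y)=\{v\in T_+:\ u^THv=0\text{ for all }u\in T\}.$$

For $v\in\mathcal D(y)$ there is a unique $\nu(v)\in\mathbb R^k$, supported on $J$ and linear in $v$, such that $Hv=\sum_j\nu_j(v)\nabla h_j(y)$.

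**DEFINITION 3.1.** A pair is *good* if one of the following holds, and *bad* otherwise.

(G1) $\mathcal D(y)=0$ at every contact point.

(G2) $q-\lambda^Th$ is SOS for a constant vector $\lambda$ that is supported on the constraints of degree $2$ and has $\lambda_j\ge0$ for $j>s$.

**THEOREM 3.2** (Nie [13, Theorem 1.1]). *Let (1.1) be archimedean, and let the polynomial $f$ have minimum $0$ on $K(h)$. Suppose that linear independence of the active gradients, strict complementarity and the second order sufficient condition hold at every global minimizer. Then there is $N$ such that $f+\epsilon\in\mathcal Q_N$ for all $\epsilon>0$.*

**COROLLARY 3.3.** *Let $h$ be regular and archimedean, with $S(h)$ in no hyperplane. If the optimal pair is good, then $p_N^*=p^*$ for all large $N$.*

*Proof.* Under (G2) we have $q\in\mathcal Q_0$. Assume (G1). At a contact point,

$$0=\dim\mathcal D(y)\ge\dim T_+-\dim T=|J\setminus J_+|,$$

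so strict complementarity holds. Then $\mathcal D(y)$ is the kernel of the form $H$ on $T$, so this form is positive definite. Theorem 3.2 gives an $N$ with

$$q_{(1+\epsilon)P,z}=\frac{q_{P,z}+\epsilon}{1+\epsilon}\in\mathcal Q_N\qquad\text{for all }\epsilon>0.$$

Hence $p_N^*\le p^*$. □

## 4. Some Lemmas on Families of Systems

In this section we fix $R>0$ and append the inequality $R^2-|y|^2\ge0$ to (1.1). The sets $K(h)$ and $S(h)$ refer to the enlarged system. We call $h$ *admissible* if $K(h)$ lies in the open ball and $S(h)$ lies in no hyperplane. Only admissible systems are considered, so the extra inequality is never active and needs no multiplier.

**LEMMA 4.1.** *A semialgebraic set of pairs is a finite union of semialgebraic $C^1$ manifolds, called cells, with the following property. Let $(\dot h,\dot q)$ be tangent to a cell at $(h,q)$, and let $y\in Z$. Then there are a vector $\dot y$ and a vector $\dot\lambda$ supported on $J_+$ such that*

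$$\partial_{\dot y}q(y)+\dot q(y)=0,\qquad\partial_{\dot y}h_j(y)+\dot h_j(y)=0\quad(j\in J), \tag{4.1}$$

$$H\dot y+\nabla\dot q(y)-\sum_j\lambda_j\nabla\dot h_j(y)=\sum_j\dot\lambda_j\nabla h_j(y). \tag{4.2}$$

*If two contact points have the same multiplier, one $\dot\lambda$ can be used for both. Moreover,*

$$\dot q(y)=\lambda(y)^T\dot h(y), \tag{4.3}$$

$$\partial_v\dot q(y)=\lambda(y)^T\partial_v\dot h(y)+\nu(v)^T\dot h(y)\qquad(v\in\mathcal D(y)). \tag{4.4}$$

*Proof.* Consider the tuples $(h,q,y,y')$ with $(h,q)$ in the given set and $y,y'\in Z$. Partition them according to the sets $J,J_+$ at both points, and according to whether $\lambda(y)=\lambda(y')$. Take a cylindrical $C^1$ cell decomposition [7, Chapter 7] compatible with this partition and with the given set, placing the coordinates $(h,q)$ first.

Each cell of tuples projects onto a cell of pairs, and has a $C^1$ section through each of its points. By regularity, the multipliers are $C^1$ along such a section. Differentiating $q(y)=0$, $h_j(y)=0$ and the multiplier equation gives (4.1) and (4.2), with the stated properties of $\dot\lambda$.

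Equation (4.3) follows from (4.1) and the multiplier equation. For (4.4), multiply (4.2) by $v^T$. The right side vanishes, and $v^TH\dot y=-\nu(v)^T\dot h(y)$ by (4.1). □

The next lemma shows that cubic perturbations force an interpolation property for quadrics. Its last step is the stabilization argument familiar from flat moment matrices [6].

**LEMMA 4.2.** *Let $(h,q)$ be a pair and $C\subset\{1,\dots,k\}$. Suppose that for every $t\in\mathbb R^k$ supported on $C$ and every $c\in\mathbb R[y]_3$, some $\dot q\in\mathcal V$ satisfies (4.3) and (4.4) on $Z$ with $\dot h=tc$. Then*

$$Z_C=\{y\in Z:\ \lambda_j(y)\ne0\text{ for some }j\in C\}$$

*is finite. Moreover, there is $f\in\mathcal V$ that vanishes on $Z\setminus Z_C$ and has any prescribed values, and any prescribed derivatives along $\mathcal D(y)$, at the points $y\in Z_C$.*

*Proof.* Let $Y\subset Z_C$ be finite. Form the algebra

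$$\mathcal O=\bigoplus_{y\in Y}\big(\mathbb R\oplus\mathcal D(y)^*\big),$$

with the product $(a,\alpha)(b,\beta)=(ab,a\beta+b\alpha)$ in each summand. Recording values and derivatives defines a homomorphism $\iota:\mathbb R[y]\to\mathcal O$, which is onto by Hermite interpolation.

Choose $t$ supported on $C$ with $t^T\lambda(y)\ne0$ for all $y\in Y$. The element $\Lambda\in\mathcal O$ with components $(t^T\lambda(y),\,t^T\nu(\cdot))$ is then a unit.

Let $\mathcal W\subset\mathcal V$ be the space of quadrics vanishing on $Z\setminus Z_C$. For $\dot h=tc$, equations (4.3) and (4.4) give $\dot q\in\mathcal W$ and $\iota(\dot q)=\Lambda\,\iota(c)$. Thus

$$\Lambda\,\iota(\mathbb R[y]_3)\subset\iota(\mathcal W)\subset\iota(\mathbb R[y]_2)\subset\iota(\mathbb R[y]_3).$$

The outer spaces have the same dimension, so all four coincide. In particular, $\iota(\mathbb R[y]_2)$ contains $1$ and is closed under multiplication by the coordinates. Hence $\iota(\mathcal W)=\mathcal O$.

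It follows that $|Y|\le\dim\mathcal V$. So $Z_C$ is finite, and we may take $Y=Z_C$. □

The third lemma compensates for the fixed objective. The trace is not projectively invariant, so projective changes of the system act as changes of the objective. The dimension count is in the spirit of Terracini's lemma [5, 15] and of genericity arguments in semialgebraic optimization [8].

**LEMMA 4.3.** *Let $\mathcal H=\prod_j\mathbb R[y]_{d_j}$. Let $U\subset\mathcal H$ be an open ball of admissible regular systems with $\deg h_j=d_j$, whose optimal pairs are all bad. Decompose the set $\mathcal B$ of all bad pairs with $h\in U$ as in Lemma 4.1. Then at some point $(h,q)$ of some cell:*

*(a) every $(\dot h,\dot q)\in\mathcal H\times\mathcal V$ satisfying (4.3) on $Z$ is tangent to the cell;*

*(b) every $\dot h\in\mathcal H$ occurs in a tangent vector.*

*Proof.* For $h\in U$ put

$$\mathcal N(h)=\{(q,M)\in\mathcal V\times\mathcal M(h):\ q\ge0\text{ on }S(h),\ M(q)=0\}.$$

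Identify $\mathcal V$ with $\mathcal V^*$ by an inner product. The quadrics nonnegative on $S(h)$ form the dual cone of $\mathcal M(h)$. By Moreau's decomposition, $(q,M)\mapsto q-M$ is a semialgebraic homeomorphism from $\mathcal N(h)$ onto $\mathcal V$. So every nonempty open semialgebraic subset of $\mathcal N(h)$ has dimension $\dim\mathcal V$.

Let $(P,z)$ be optimal for $h$. By Lemma 2.1, $(q_{P,z},M_{P,z})\in\mathcal N(h)$. We claim that $(h,q')$ is bad for every $(q',M')\in\mathcal N(h)$ sufficiently close to this point.

*A normal form.* Put $\hat x=(1,x-z)$. Represent a quadric by the symmetric matrix $\mathbf q$ with $q=\hat x^T\mathbf q\hat x$, and a functional by $\mathbf M=M(\hat x\hat x^T)$. A matrix $g\in GL_{n+1}(\mathbb R)$ acts by $\mathbf q\mapsto g^{-T}\mathbf qg^{-1}$ and $\mathbf M\mapsto g\mathbf Mg^T$. At the optimum,

$$\mathbf q=\operatorname{diag}(1,-P^{-1}),\qquad\mathbf M=\operatorname{diag}(\operatorname{tr}P,P^2),\qquad\mathbf{Mq}=\operatorname{diag}(\operatorname{tr}P,-P).$$

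The eigenvalue $\operatorname{tr}P$ is simple. So $\mathbf M'\mathbf q'$ has a real eigenvector near the first basis vector. Its $\mathbf q'$-orthogonal complement is invariant, because $\mathbf q'\mathbf M'\mathbf q'$ is symmetric. Hence a transformation near the identity brings $\mathbf q'$ and $\mathbf M'$ to the forms $\operatorname{diag}(1,-A)$ and $\operatorname{diag}(\tau,\Sigma)$, with $A$ near $P^{-1}$ and $\Sigma$ near $P^2$. From $M'(q')=0$ we get $\tau=\operatorname{tr}(A\Sigma)$.

Put $P'=A^{1/2}\Sigma A^{1/2}$. The matrix $\operatorname{diag}(1,P'^{1/2}A^{1/2})$ is near the identity, and it transforms these two matrices into

$$\operatorname{diag}(1,-P'^{-1})\quad\text{and}\quad\operatorname{diag}(\operatorname{tr}P',P'^2).$$

Thus some $g$ near the identity sends $(q',M')$ to $(q_{P',z},M_{P',z})$.

*Transforming the system.* Write $g\hat x=\omega(x)(1,x'-z)$, and let $\Gamma(x,\mu)=(x',\mu/\omega(x))$. The equations

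$$h_j^g(\Gamma(y))=\omega(x)^{-d_j}h_j(y)$$

define a system $h^g\in\mathcal H$, which lies in $U$ when $g$ is near the identity. Since (1.1) has no solutions near the sphere $|y|=R$, the map $\Gamma$ takes $K(h)$ onto $K(h^g)$.

We have $q_{P',z}\circ\Gamma=\omega^{-2}q'$. Also $g$ sends the evaluation at $x$ to $\omega(x)^2$ times the evaluation at $x'$, so $M_{P',z}\in\mathcal M(h^g)$. By Lemma 2.1, $(h^g,q_{P',z})$ is an optimal pair, and is therefore bad.

Diffeomorphisms, and multiplication of $q$ and the $h_j$ by positive functions, preserve $J$, $J_+$, $T$ and $T_+$. They multiply the form $H$ on $T_+$ by a positive number. So the transformation preserves (G1). It also preserves (G2), because a quadratic polynomial is SOS exactly when it is nonnegative. This proves the claim.

*Counting dimensions.* By the claim, the semialgebraic set

$$\{(h,q,M):\ (h,q)\in\mathcal B,\ (q,M)\in\mathcal N(h)\}$$

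has dimension at least $\dim\mathcal H+\dim\mathcal V$. Let $I(Z)\subset\mathcal V$ be the space of quadrics vanishing on $Z$. The fibre over $(h,q)$ consists of combinations of evaluations on $Z$, so it has dimension at most $\dim\mathcal V-\dim I(Z)$. Consequently some cell $\mathcal X$ has a point at which

$$\dim\mathcal X\ge\dim\mathcal H+\dim I(Z).$$

The tangent space at that point lies in the solution space of (4.3). The projection of this solution space to $\mathcal H$ has kernel $\{0\}\times I(Z)$. Comparing dimensions gives (a) and (b). □

## 5. Finite Convergence

**THEOREM 5.1.** *Let $d_1,\dots,d_k$ be positive integers among which $1$ and $2$ do not both occur, and let $\mathcal H=\prod_j\mathbb R[y]_{d_j}$. For generic $h\in\mathcal H$ the following holds: if (1.1) is archimedean and $S(h)$ lies in no hyperplane, then $p_N^*=p^*$ for all sufficiently large $N$.*

*For each fixed $R>0$ the same is true of the system enlarged by $R^2-|y|^2\ge0$, provided that it has no solution with $|y|=R$.*

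*Proof.* **Step 1: reduction.** Sard's theorem, applied to the constant terms, shows that regularity is generic. By Corollary 3.3, it suffices to prove for each $R$ that the admissible regular systems with a bad optimal pair form a set with empty interior. This set is semialgebraic, so the second assertion follows.

The first assertion follows too. The regular systems with $K(h)$ compact, $S(h)$ in no hyperplane and a bad optimal pair form a semialgebraic set. It is covered by the null sets obtained for $R=1,2,\dots$, so it has empty interior.

Suppose then that a ball $U$ as in Lemma 4.3 exists. After shrinking it, we may assume that any $r$ or fewer of the vectors $\nabla_\mu h_j$ with $d_j=1$ are independent. Take the bad pair $(h,q)$ given by that lemma. It has a contact point $y$ and a nonzero $v\in\mathcal D(y)$. Write $\lambda=\lambda(y)$.

**Step 2: constraints of degree at least three.** By (b), Lemma 4.2 applies with $C=\{j:d_j\ge3\}$. If $y\in Z_C$, it gives $f\in\mathcal V$ vanishing on $Z$ with $\partial_vf(y)\ne0$. By (a), the vector $(0,f)$ is tangent, and this contradicts (4.4). So $\lambda$ is supported on constraints of degree at most two.

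**Step 3: no $d_j$ equals 2.** Now $\lambda$ is supported on affine constraints, so $H=\nabla^2q$. Hence $u^THu<0$ unless the $x$-component $u_x$ is zero. By regularity, the cone in (3.1) spans $T_+$. Therefore $u_x=0$ for all $u\in T_+$.

We also have $\sum_j\lambda_j\nabla_\mu h_j=0$ and $\lambda\ne0$. So more than $r$ of the $\lambda_j$ are nonzero, and the corresponding vectors $\nabla_\mu h_j$ span $\mathbb R^r$. They are orthogonal to $u_\mu$ for each $u\in T_+$. Thus $T_+=0$, which contradicts $v\ne0$.

**Step 4: no $d_j$ equals 1.** Now $L=q-\lambda^Th$ is a quadratic polynomial with Hessian $H$. We shall show that $L$ is SOS.

*The multipliers take finitely many values.* Let $V\subset W$ be the spaces of functions on $Z$ obtained by restricting $\mathcal V$ and $\mathbb R[y]_2$. Every constraint may be perturbed by any quadric. So (b) and (4.3) give

$$\lambda_j(\cdot)\,W\subset V\subset W\qquad(1\le j\le k).$$

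Since $W$ is finite dimensional and contains $1$, each function $\lambda_j(\cdot)$ satisfies a polynomial equation. Thus $\lambda(\cdot)$ has finitely many level sets on $Z$, which we call *clusters*.

As $\lambda(\cdot)$ never vanishes, the indicator function of a cluster is a polynomial in $\lambda(\cdot)$ without constant term. Hence for every cluster $Z'$ and every $f\in\mathbb R[y]_2$ there is $f_{Z'}\in\mathcal V$ that equals $f$ on $Z'$ and vanishes on $Z\setminus Z'$.

*The matrix $H$ annihilates $\mathcal D(y)$.* Let $Z_0$ be the cluster of $y$, and let $Z'$ be any cluster, with multiplier $\lambda'$. By (a), the vector $(tf_{Z'},\,(t^T\lambda')f_{Z'})$ is tangent for every $t\in\mathbb R^k$. So (4.4) gives

$$(\lambda'-\lambda)\,\partial_uf_{Z'}(y)=\nu(u)\,f_{Z'}(y)\qquad(u\in\mathcal D(y)). \tag{5.1}$$

Taking $Z'=Z_0$ and $f=1$ gives $\nu(u)=0$, that is, $Hu=0$.

*The cluster $Z_0$ has a second point.* Suppose that $Z_0=\{y\}$. Choose an affine function $b$ with $b(y)=0$ and $\partial_vb\ne0$, and put

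$$e=b-\sum_{Z'\ne Z_0}b_{Z'}.$$

Then $e$ vanishes on $Z$. By (5.1), $\partial_vb_{Z'}(y)=0$ for $Z'\ne Z_0$, so $\partial_ve(y)\ne0$. But $(\lambda e,0)$ is tangent by (a), and (4.4) gives $|\lambda|^2\partial_ve(y)=0$. This is a contradiction.

*The matrix $H$ is positive semidefinite.* Fix $y'\in Z_0\setminus\{y\}$. There is $f\in\mathcal V$ vanishing on $Z\setminus Z_0$, with $f(y)=0$ and $f(y')=1$. In particular, $y$ and $y'$ have different $x$-components.

Let $t\in\mathbb R^k$ satisfy $t^T\lambda=0$. Then $(tf,0)$ is tangent by (a). Lemma 4.1 gives vectors $\dot y,\dot y'$ and a common $\dot\lambda$.

At $y$, equations (4.1) and (4.2) say that $\dot y\in T(y)$ and $H\dot y=\sum_j\dot\lambda_j\nabla h_j(y)$. Thus $\dot y\in\mathcal D(y)$, so $H\dot y=0$ and $\dot\lambda=0$. At $y'$ the same equations now read

$$H\dot y'=0,\qquad\partial_{\dot y'}h_j(y')=-t_j\quad(j\in J(y')).$$

Therefore the image of the map

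$$\ker H\longrightarrow\mathbb R^{J(y')},\qquad u\longmapsto(\partial_uh_j(y'))_{j\in J(y')},$$

contains the hyperplane orthogonal to $\lambda$.

Since $\nabla L(y)=\nabla L(y')=0$, the vector $y-y'$ also lies in $\ker H$. Its image is outside that hyperplane, because

$$\sum_j\lambda_j\partial_{y-y'}h_j(y')=\partial_{y-y'}q(y')>0.$$

Here we used $q(y)=q(y')=0$ and the strict concavity of $q$ in $x$.

So the map is onto, which means that $\ker H+T(y')=\mathbb R^{n+r}$. As $H$ is positive semidefinite on $T(y')$, it is positive semidefinite everywhere. Finally, $L$ and $\nabla L$ vanish at $y$, so $L$ is SOS. The pair satisfies (G2), although it was bad. This contradiction completes the proof. □

**REMARK.**

(i) Once $p_N^*=p^*$, inequality (2.1) shows that every minimizing sequence of this one relaxation converges to the minimum ellipsoid.

(ii) The level $N$ may depend on $h$. We give no bound for it.

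### 5.1. FIXED CONSTRAINTS ON THE PARAMETERS

In perturbation analysis, $\mu$ usually ranges over a given box or ball. Projective transformations do not preserve such constraints, so we use (2.2) in place of Lemma 4.3.

**THEOREM 5.2.** *Let $C\subset\{1,\dots,k\}$. Fix the constraints $h_j$ with $j\notin C$, and assume that they depend only on $\mu$ and form a regular system. For $j\in C$ let $h_j$ range over $h_j^0+\mathbb R[y]_{e_j}$, where $h_j^0$ is any polynomial and $e_j\ge4$. Then both assertions of Theorem 5.1 hold for generic $h$ in this affine space.*

*Proof.* Regularity is again generic, by Sard's theorem on the manifolds cut out by the fixed constraints. As in Step 1 above, it suffices to exclude an open ball $U$ of admissible regular systems whose optimal pairs all violate (G1).

The optimal ellipsoid depends semialgebraically on $h$. Apply Lemma 4.1 to the set of optimal pairs. After shrinking $U$, the ellipsoid is a $C^1$ function of $h$, and its derivative in every direction $\dot h$ satisfies (4.3) and (4.4).

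Since $\nabla_xq\ne0$ on $Z$, we have $Z_C=Z$. By Lemma 4.2, the set $Z=\{y_1,\dots,y_l\}$ is finite, and $\mathcal V$ interpolates values on $Z$ together with derivatives along the spaces $\mathcal D(y_i)$. By Lemma 2.1 there are weights $w_i\ge0$, necessarily unique, with

$$M_{P,z}(f)=\sum_iw_if(y_i)\qquad(f\in\mathcal V).$$

Shrink $U$ so that $l$ is constant, and the points $y_i$, their multipliers $\lambda^i$ and the weights are $C^1$ in $h$. We may also assume that the sets $J,J_+$ at each point, the signs of the $w_i$, and the ranks of the forms $H_i$ on $T_i$ are constant. The derivatives then satisfy (4.1), (4.2) and

$$\dot M(f)=\sum_i\big(\dot w_if(y_i)+w_i\,\partial_{\dot y_i}f(y_i)\big). \tag{5.2}$$

Suppose that $\dot h$ vanishes at the points of positive weight. At these points $\dot y_i\in T_i$ and $\dot q(y_i)=0$, while at the others $\dot w_i=0$. So (5.2) and (4.2) give

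$$\dot M(\dot q)=\sum_{w_i>0}w_i\,\partial_{\dot y_i}\dot q(y_i),\qquad\partial_{\dot y_i}\dot q(y_i)=(\lambda^i)^T\partial_{\dot y_i}\dot h(y_i)-\dot y_i^TH_i\dot y_i. \tag{5.3}$$

If $\nabla\dot h$ also vanishes at these points, then $\dot M(\dot q)\le0$, and hence $\dot q=0$ by (2.2).

Fix any contact point and call it $y_1$. Choose $j\in C$ with $\lambda^1_j\ne0$, and choose $u\in\mathcal V$ equal to $1$ at $y_1$ and to $0$ at the other contact points. In each perturbation below, only $\dot h_j$ is nonzero.

*The weight $w_1$ is positive.* Otherwise $\dot h_j=u^2$ gives $\dot q=0$, whereas (4.3) gives $\dot q(y_1)=\lambda^1_j\ne0$. As $y_1$ was arbitrary, all weights are positive.

*The form $H_1$ is positive definite on $T_1$.* Otherwise let $v\ne0$ lie in its kernel, so that $v\in\mathcal D(y_1)$. Choose $p\in I(Z)$ with $\partial_vp(y_1)\ne0$, and take $\dot h_j=p^2$. Then $\dot q=0$, and so $\dot M=0$.

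By (4.2), each $\dot y_i$ lies in $\mathcal D(y_i)$. Interpolation and (5.2) now force $\dot y_i=0$, and (4.2) gives $\dot\lambda^i=0$. Thus the active gradients at $y_1$ have derivative zero, and

$$\dot H_1=-2\lambda^1_j\,\nabla p(y_1)\nabla p(y_1)^T.$$

By constancy of the rank, $v$ extends to a $C^1$ family of kernel vectors, and its derivative $\dot v$ lies in $T_1$. Differentiating $v^TH_1v=0$ gives $v^T\dot H_1v=0$. This contradicts $\partial_vp(y_1)\ne0$.

*The space $\mathcal D(y_1)$ is zero.* For $p\in I(Z)$, let $\Theta p$ be the derivative $\dot q$ produced by $\dot h_j=up/\lambda^1_j$. By (4.3), $\Theta$ is a linear map of $I(Z)$ into itself.

Suppose that $0\ne v\in\mathcal D(y_1)$. The functional $p\mapsto\partial_vp(y_1)$ is nonzero on $I(Z)$ by interpolation, and is invariant under $\Theta$ by (4.4). So $\Theta$ has the eigenvalue $1$.

Take $p\ne0$ with $\dot q=\Theta p=p$. At $y_1$, the second equation in (5.3) gives $\dot y_1^TH_1\dot y_1=0$, so $\dot y_1=0$. At the other contact points $\nabla\dot h=0$, so $\partial_{\dot y_i}\dot q(y_i)\le0$. Hence $\dot M(\dot q)\le0$, contrary to (2.2).

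Thus (G1) holds, which contradicts the choice of $U$. □

**REMARK.** Theorem 5.2 also holds with $\log\det P$ in place of $\operatorname{tr}P$, which is the criterion used in [16]. Use the functional $M_{P,z}(f)=nf(z)+\frac12\operatorname{tr}(P\nabla_x^2f)$. The Löwner–John theorem replaces Lemma 2.1, and (2.2) becomes $\dot M(\dot q)=2n\dot z^TP^{-1}\dot z+\operatorname{tr}((P^{-1}\dot P)^2)$. The rest of the proof is unchanged.

## 6. An Example with Linear and Quadratic Constraints

Take $n=3$ and $r=0$, and consider the system $h\ge0$, $\ell_1\ge0$, $\ell_2\ge0$, where

$$\ell_1=2+3x_1-\sqrt{21}\,x_2,\qquad\ell_2=2+3x_1+\sqrt{21}\,x_2,\qquad h=1-|x|^2-\frac{\ell_1\ell_2}{30}. \tag{6.1}$$

The quadratic part of $h$ is negative definite. So this system and all nearby ones are archimedean. Their solution sets are ellipsoids cut by two half-spaces, with the origin in the interior.

The proof below uses the pencil $h+\kappa\ell_1\ell_2$, familiar from parallel cuts in the ellipsoid method [17]. It also uses the known obstruction to representing a product of constraints at a corner (see [1]).

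**THEOREM 6.1.** *For every system of degrees $(2,1,1)$ sufficiently close to (6.1), we have $p_N^*>p^*$ for all $N$.*

*Proof.* We begin with the system (6.1) itself. Consider the twelve points

$$x_1\in\{-\tfrac58,\,0,\,\tfrac59\},\qquad x_2=\pm\frac{2+3x_1}{\sqrt{21}},\qquad x_3=\pm\sqrt{1-x_1^2-x_2^2}.$$

The radicands are positive. At each point, $h$ and one of the $\ell_i$ vanish, while the other $\ell_i$ is positive.

Give the three values of $x_1$ the probabilities $\frac{192}{425},\frac{17}{425},\frac{216}{425}$, and choose the signs independently and uniformly. The resulting distribution has mean $0$ and covariance $I/3$. Thus $M_{I,0}$ is a combination of the twelve evaluations with strictly positive coefficients.

Six of the points lie on each circle $\{|x|=1,\ \ell_i=0\}$. A quadric vanishing at all twelve therefore vanishes on both circles. By the first circle it has the form $c(1-|x|^2)+\ell_1a$ with $a$ affine. By the second, $a$ is a multiple of $\ell_2$. So the twelve evaluations span the eight-dimensional annihilator of $\{h,\ell_1\ell_2\}$ in $\mathcal V^*$.

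Now perturb the system. By transversality, the twelve points can be moved continuously so that they remain solutions with $h=\ell_1\ell_2=0$. Their evaluations still have rank eight, so they span the new annihilator. Every functional in this annihilator that is close to $M_{I,0}$ is therefore a positive combination of them.

For $\kappa$ near $1/30$ write

$$h+\kappa\ell_1\ell_2=c\,q_{P,z},$$

where $c>0$, $P$ and $z$ depend smoothly on $\kappa$ and on the system. We want to choose $\kappa$ so that

$$M_{P,z}(\ell_1\ell_2)=0. \tag{6.2}$$

This holds for (6.1) with $\kappa=1/30$, where $c=1$, $P=I$ and $z=0$. Differentiate in $\kappa$ at this point. We get $\ell_1\ell_2=\dot c\,q+\dot q$, so $\dot q\ne0$ and $M(\dot q)=0$. Differentiating $M(q)=0$ then gives $\dot M(q)=0$. By (2.2),

$$\dot M(\ell_1\ell_2)=\dot M(\dot q)>0.$$

The implicit function theorem solves (6.2) for all nearby systems, with $\kappa>0$. The resulting $M_{P,z}$ annihilates $\ell_1\ell_2$ and $q_{P,z}$, hence also $h$. It is therefore a positive combination of evaluations at solutions. By Lemma 2.1, the minimum ellipsoid is $\{h+\kappa\ell_1\ell_2\ge0\}$.

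Suppose that $p_N^*=p^*$. The cone $\mathcal Q_N$ is closed, since along a convergent sequence the SOS multipliers stay bounded on a ball where all constraints are positive. Applying (2.1) to a minimizing sequence, we obtain

$$h+\kappa\ell_1\ell_2=\sigma_0+\sigma_1\ell_1+\sigma_2\ell_2+\sigma_3h$$

with SOS polynomials $\sigma_i$.

The three constraints in (6.1) vanish with independent gradients at $(-2/3,0,\sqrt5/3)$, and such a point persists under perturbation. Near it, $a=\ell_1$ and $b=\ell_2$ are coordinates on the surface $h=0$. On that surface,

$$\kappa ab=\sigma_0+\sigma_1a+\sigma_2b.$$

At $a=b=0$ the nonnegative function $\sigma_0$ vanishes, and hence so does its gradient. Comparing linear terms shows that $\sigma_1$ and $\sigma_2$ vanish there too. Being nonnegative, they vanish to second order. Thus

$$\sigma_0=\kappa ab+O\big((|a|+|b|)^3\big),$$

which is negative for small $a=-b\ne0$. This is a contradiction. □

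**REMARK.**

(i) On this open set, the relaxation with products of constraints from [14, Section 5.1] is exact with constant multipliers. A single product achieves what no value of $N$ achieves without it.

(ii) Theorem 6.1 shows that the degree condition in Theorem 5.1 cannot be omitted. We do not claim that finite convergence fails for every list of degrees containing both $1$ and $2$.
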